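# Distribution-Free Radii and Minimax Regret for Distributionally Robust Chance Constraints with Adjustable Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the out-of-sample behavior of Wasserstein distributionally robust chance constraints (DRCCs) whose risk tolerances are decision variables priced in the objective. Pricing the risk has two consequences. First, a valid radius can be computed from the cost coefficients alone. For one constraint with right-hand side uncertainty, $N$ samples, risk price $p$ and marginal cost of protection at least $\lambda$, the radius $p\ln(1/\delta)/(2\lambda N)$ certifies an uncapped optimized tolerance with confidence $1-\delta$, with no assumption on tails, moments or densities. The constant is asymptotically exact, and no such radius exists when the tolerance is fixed. Second, robustness can improve the rate of convergence. On smooth instances with a trade-off between cost and risk, sample average approximation has regret at least of order $N^{-2/3}$. A Wasserstein ball with an explicit data-driven norm attains the minimax rate $N^{-4/5}$ and keeps a distribution-free certificate.

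## 1. Introduction

Chance constraints express reliability targets in power dispatch, relief logistics and portfolio selection. For a tolerance $\alpha$ and a random vector $\xi\in\mathbb R^l$ with distribution $P$, an individual chance constraint reads
$$P\big(A(x)\xi\ge b(x)\big)\ge 1-\alpha .$$
When $P$ is known only through independent samples $\xi^1,\dots,\xi^N$, a DRCC imposes this inequality on all distributions in a Wasserstein ball around the empirical distribution $P_N$.

Zhang (2023) lets the decision maker choose the tolerances and pay for them. With linear penalties, as in the experiments of that paper, the model is
$$
\begin{aligned}
\min_{x\in\mathcal X,\ \alpha\in[0,\bar\alpha]^\Theta}\quad & c^\top x+\sum_{\theta=1}^\Theta p_\theta\alpha_\theta\\
\text{s.t.}\quad & \inf_{Q\in\mathcal D_\theta}Q\big(A_\theta(x)\xi\ge b_\theta(x)\big)\ge1-\alpha_\theta,\qquad\theta=1,\dots,\Theta .
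\end{aligned}\tag{1}
$$
Here $p_\theta>0$ and $\bar\alpha\in(0,1]$. The maps $A_\theta,b_\theta$ are affine, and $A_\theta(x)\ne0$ on $\mathcal X$. The uncertainty is on the right-hand side (RHS) if $A_\theta$ is constant, and on the left-hand side (LHS) otherwise. Taking $\mathcal D_\theta=\{P_N\}$ gives the sample average approximation (SAA).

The true risks and the true cost of a decision are
$$R_\theta(x)=P\big(A_\theta(x)\xi<b_\theta(x)\big),\qquad J(x)=c^\top x+\sum_\theta p_\theta R_\theta(x).$$
Let $(\hat x,\hat\alpha)$ solve (1). Its *regret* is $J(\hat x)-\inf_{\mathcal X}J$. We call $\hat\alpha_\theta$ *valid* if $R_\theta(\hat x)\le\hat\alpha_\theta$, and *free* if $\hat\alpha_\theta<\bar\alpha$. When $\bar\alpha=1$, a tolerance that is not free is trivially valid.

We ask which radius makes the tolerances valid, and whether (1) produces better decisions than SAA.

### 1.1. Motivation and Related Literature

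Variable tolerances go back to Evers (1967). Shen (2014) and Lejeune and Shen (2016) give integer programming formulations for known discrete distributions. Zhang (2023) treats Wasserstein ambiguity, building on the fixed-tolerance reformulations of Xie (2021) and Chen et al. (2024). That paper compares (1) with SAA and varies the radius numerically, but gives no out-of-sample analysis.

Existing rules for the radius use information about $P$. Mohajerin Esfahani and Kuhn (2018) assume light tails so that the ball contains $P$. Gao (2023) obtains radii of order $N^{-1/2}$ under transportation inequalities. For indicator losses, Si et al. (2021) and Yang and Gao (2022) show that smaller radii suffice, with constants that involve the density at the decision boundary. Guo (2026) also distinguishes radii that cover $P$ from radii that certify a decision.

Distribution-free bounds are familiar in sampling approaches (Luedtke and Ahmed 2008), and one can always add a uniform deviation bound to an empirical risk afterwards. We show that (1) creates the required margin by itself, at a radius chosen before the data are seen.

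Whether robustness improves on SAA is a more contested question. For smooth objectives, Lam (2021) proves that a broad class of modifications of SAA, including distributionally robust ones, cannot improve its asymptotic regret. Anderson and Philpott (2022) find that the effect of a little robustness can have either sign. Duchi and Namkoong (2019) construct an example in which a divergence ball has a faster rate than SAA.

The loss in (1) is discontinuous, so Lam's theorem does not apply. SAA behaves instead like the cube-root estimators of Kim and Pollard (1990). Horowitz (1992) showed that smoothing accelerates one such estimator, and Peña-Ordieres et al. (2020) smooth chance constraints for computation. A Wasserstein ball also smooths, by replacing the indicator with a ramp (Ho-Nguyen and Wright 2023). This ramp is one-sided, which makes it safe but adds a density-dependent term to the objective (Yang and Gao 2022). We choose the transport norm so that this term is constant to first order. It then supplies safety without displacing the optimizer. Learning the transport cost was proposed, with a different criterion, by Blanchet et al. (2019).

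### 1.2. Main Contributions

We obtain three results.

First, optimality in (1) forces a buffer between each free tolerance and its empirical risk. This yields radii of order $1/N$ that are valid for all distributions. The constant is asymptotically exact for a constraint with RHS uncertainty, and the dependence on $l$ is optimal for LHS uncertainty. No prespecified radius has this property for a fixed tolerance.

Second, we bound the regret on smooth instances for every vanishing radius. SAA has regret at least of order $N^{-2/3}$, and the distribution-free radii match this order. The customary radius $N^{-1/2}$ is worse than SAA unless a certain drift vanishes.

Third, we construct a ball that cancels the drift. Its regret is $O_P(N^{-4/5})$, which is minimax optimal. Its free tolerances are valid with probability $1-\exp(-\kappa N^{3/5})$ whether or not $P$ is smooth. To our knowledge, this is the first class of problems in fixed dimension on which a Wasserstein model is shown to beat SAA by a power of $N$ at every regular instance.

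Section 2 collects preliminary results. Section 3 treats arbitrary distributions, and Section 4 treats smooth ones. Section 5 concludes.

## 2. Wasserstein Ambiguity and Preliminary Results

### 2.1. Ordinary and Lifted Wasserstein Balls

The *ordinary ball* $\mathcal D_\theta$ contains all distributions on $\mathbb R^l$ within type-1 Wasserstein distance $\epsilon_\theta>0$ of $P_N$. The transport cost is a norm, which may depend on $\theta$, with dual norm $\|\cdot\|_*$.

Put $\bar\xi=(\xi,-1)$ and $w_\theta(x)=(A_\theta(x),b_\theta(x))$. The slack of constraint $\theta$ is
$$S_\theta(x,\xi)=A_\theta(x)\xi-b_\theta(x)=w_\theta(x)\cdot\bar\xi .$$
The *lifted ball* is the Wasserstein ball in $\mathbb R^{l+1}$ around the samples $\bar\xi^n$, applied to the constraint $w_\theta(x)\cdot\bar\xi\ge0$. It allows the coefficient of $b_\theta(x)$ to be perturbed as well, and gives another instance of (1). Define
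$$(\nu_\theta(x),L_\theta)=\begin{cases}(\|A_\theta(x)\|_*,\ 0)&\text{for an ordinary ball},\\ (\|w_\theta(x)\|_*,\ \|e_{l+1}\|_*)&\text{for a lifted ball}.\end{cases}$$
In both cases, raising $b_\theta$ by $\sigma$ changes $\nu_\theta$ by at most $L_\theta\sigma$.

### 2.2. Preliminary Results for the Worst-Case Risk

We drop $\theta$ when discussing one constraint. Let $\rho(x)$ be the supremum of the violation probability over the ball. Write $F_N(x,s)=P_N(S(x,\xi)\le s)$ and $F(x,s)=P(S(x,\xi)\le s)$. For a given $x$, let $q(u)$ be the $\lceil uN\rceil$-th smallest sample slack.

**Proposition 1** (Adapted from Theorem 2 in Chen et al. 2024). *For $\alpha\in(0,1)$, we have $\rho(x)\le\alpha$ if and only if*
$$\int_0^\alpha q(u)^+\,du\ \ge\ \epsilon\,\nu(x).\tag{2}$$

The integral is the flooded area in the water-filling interpretation of Zhang (2023). It also equals $\int_0^\infty(\alpha-F_N(x,s))^+ds$. For $r>0$, set
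$$G(x,r)=\frac1r\Big(\epsilon\,\nu(x)+\int_0^rF_N(x,s)\,ds\Big).$$

**Corollary 1.** *We have $\rho(x)\le G(x,r)$ for all $r>0$. If $\rho(x)<1$, equality holds at $r(x):=q(\rho(x))>0$, and*
$$P_N\big(S<r(x)\big)\le\rho(x)\le P_N\big(S\le r(x)\big).\tag{3}$$

*Proof of Corollary 1:* Every $\alpha\in(0,\rho(x))$ violates (2). Hence $\int_0^r(\alpha-F_N(x,s))\,ds<\epsilon\nu(x)$, that is, $\alpha<G(x,r)$.

If $\rho(x)<1$, continuity makes (2) an equality at $\alpha=\rho(x)$, so $r(x)>0$. The definition of $q$ gives (3). By (3), the equality in (2) reads $\int_0^{r(x)}(\rho(x)-F_N(x,s))\,ds=\epsilon\nu(x)$. ∎

We write $Pg$ for the expectation of $g$. The symbols $H,H'$ range over open and closed halfspaces of $\mathbb R^l$, and
$$D=\sup_H|P_N(H)-P(H)|.$$
Let $U_N$ be the empirical distribution function of $N$ independent uniform variables on $[0,1]$.

**Proposition 2** (Standard uniform bounds). *The following hold for every $P$.*

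*(i) With probability at least $1-\delta$, $D\le C_0\sqrt{l/N}+\sqrt{\ln(1/\delta)/(2N)}$, where $C_0$ is an absolute constant.*

*(ii) For each fixed function $g$, $\ \mathbb E\sup_{H,H'}|(P_N-P)(g1_{H\cap H'})|\le C_l\sqrt{Pg^2/N}$, where $C_l$ depends only on $l$.*

*(iii) $\Pr\big(\sup_u(u-U_N(u))>m\big)\le e^{-2Nm^2}$ whenever $m>0$ and the right side is at most $1/2$.*

Parts (i) and (ii) follow from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996), together with the bounded differences inequality for (i). Part (iii) is due to Massart (1990).

## 3. Risk-Adjustable DRCC with Arbitrary Distributions

In this section, $P$ is any distribution on a known, possibly unbounded set $\Xi\subseteq\mathbb R^l$. Our only assumption is that giving up protection saves money.

**A1** *Costly protection.* There are constants $\lambda_\theta>0$ with the following property. Suppose that $x\in\mathcal X$ and $S_\theta(x,\xi)>0$ for some $\xi\in\Xi$. Then, for all small $\sigma>0$, some $x_\sigma\in\mathcal X$ satisfies
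$$b_\theta(x_\sigma)=b_\theta(x)+\sigma,\qquad c^\top x_\sigma\le c^\top x-\lambda_\theta\sigma,$$
and leaves $A_\theta$ and all other chance constraints unchanged.

The transportation problem in Zhang (2023) satisfies A1 when the shipping costs $c_{ij}$ are positive. Take $\Xi=\mathbb R_+^l$ and $\lambda_j=\min_ic_{ij}$, and reduce any positive shipment to customer $j$. LHS constraints that compare a nonnegative random load with a purchased capacity satisfy A1 in the same way.

### 3.1. The Buffer Created by Optimality

**Theorem 1.** *Assume A1, and take any samples in $\Xi$. Let $(\hat x,\hat\alpha)$ solve (1) with $\hat\alpha_\theta$ free. Then the buffer $m=\hat\alpha_\theta-P_N(S_\theta(\hat x,\xi)\le0)$ satisfies*
$$m\ \ge\ \sqrt{\frac{\lambda_\theta\,\epsilon_\theta\,\nu_\theta(\hat x)}{p_\theta}}-\frac{\epsilon_\theta L_\theta}{2}.\tag{4}$$

*Proof of Theorem 1:* Write $\nu=\nu(\hat x)$ and $r=q(\hat\alpha)$. The function $q^+$ is nondecreasing and vanishes on $(0,\hat\alpha-m]$. Thus (2) gives $m>0$, $r>0$ and
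$$mr\ge\epsilon\nu.\tag{5}$$
In particular, some sample has positive slack, so A1 applies.

Replace $\hat x$ by $x_\sigma$, which lowers every slack of this constraint by $\sigma<r$. Raise the tolerance by
$$a=\frac{\sigma(m+\epsilon L)}{r-\sigma}.$$
For small $\sigma$ we have $\hat\alpha+a<\bar\alpha$, and
$$\int_0^{\hat\alpha+a}(q(u)-\sigma)^+du\ \ge\ \epsilon\nu-m\sigma+a(r-\sigma)\ =\ \epsilon(\nu+L\sigma)\ \ge\ \epsilon\nu(x_\sigma).$$
The new solution is feasible by Proposition 1, so optimality requires $\lambda\sigma\le pa$. Letting $\sigma\downarrow0$ and using (5),
$$\lambda\le\frac{p(m+\epsilon L)}r\le\frac{p\,m(m+\epsilon L)}{\epsilon\nu}.$$
Since $m(m+\epsilon L)\le(m+\epsilon L/2)^2$, inequality (4) follows. ∎

**Remark 1.** The proof is deterministic, so the radii and norms may depend on the data. It also applies to any penalty $g_\theta(\alpha_\theta)$ with Lipschitz constant $p_\theta$.

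### 3.2. Right-Hand Side Uncertainty

We use ordinary balls and normalize the constant rows so that $\|A_\theta\|_*=1$. The *scalar instance* has $\mathcal X=\Xi=\mathbb R_+$, cost $\lambda x$ and the single constraint $x\ge\xi$. Let
$$K_N=\sup_{0\le u\le\bar\alpha}\big(u-U_N(u)\big).$$

**Theorem 2.** *Assume A1 and RHS uncertainty, with deterministic radii.*

*(i) For every $N$ and every $P$ on $\Xi$, the probability that some optimal solution has $\hat\alpha_\theta$ free and invalid is at most $\Pr\big(K_N>\sqrt{\lambda_\theta\epsilon_\theta/p_\theta}\big)$. In particular, if $\delta\le1/2$ and*
$$\epsilon_\theta=\frac{p_\theta}{\lambda_\theta}\cdot\frac{\ln(\Theta/\delta)}{2N},\tag{6}$$
*then all free tolerances are valid with probability at least $1-\delta$.*

*(ii) In the scalar instance, let $\epsilon=pz^2/(\lambda N)$ with $z>0$. The supremum over $P$ of the probability in (i) converges to $\Pr(\sup_{u\le\bar\alpha}\mathbb B(u)>z)$, where $\mathbb B$ is a Brownian bridge. For $\bar\alpha=1$ this limit is $e^{-2z^2}$, so the constant in (6) cannot be reduced.*

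*Proof of Theorem 2:* (i) Represent each $A_\theta\xi^n$ as the quantile function of $A_\theta\xi$ evaluated at a uniform variable $U^n$. Suppose that $\hat\alpha_\theta$ is free and invalid, and choose $u$ with $\hat\alpha_\theta<u<\min\{\bar\alpha,R_\theta(\hat x)\}$. Every sample with $U^n\le u$ violates the constraint at $\hat x$. By Theorem 1,
$$U_N(u)\le\hat\alpha_\theta-\sqrt{\lambda_\theta\epsilon_\theta/p_\theta}<u-\sqrt{\lambda_\theta\epsilon_\theta/p_\theta}.$$
This proves the first claim. Proposition 2(iii) and a union bound give the second.

(ii) The upper bound follows from (i) and Donsker's theorem. For the lower bound, fix $k\ge1$ and put
$$u_j=\frac{j\bar\alpha}{k+1},\qquad t_j=\frac p\lambda(u_k-u_j),\qquad j=0,\dots,k.$$
Let $P$ be supported on these points with $P(\xi>t_j)=u_j$. Write $\beta_j=P_N(\xi>t_j)$, $\pi_j=P_N(\xi=t_j)$ and $m=z/\sqrt N$. In probability, $\beta_j\to u_j$ and each $\pi_j$ tends to a positive constant.

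The point $x=0$ has $\rho=1$, so it is infeasible or costs $p>pu_k$. For $x>0$, let $t_j$ be the largest atom strictly below $x$, and put $s=x-t_j$. The objective at $(x,\rho(x))$ is
$$pu_k+p(\beta_j-u_j)+\lambda s+p(\rho(x)-\beta_j).$$
If $\epsilon/s\ge\pi_j$, then (2) gives $\rho(x)\ge\beta_j+\pi_j$, and the objective exceeds $pu_k$ by a constant. Otherwise $\rho(x)=\beta_j+\epsilon/s$. In that case $\lambda s+p\epsilon/s\ge2pm$, with equality exactly when $\epsilon/s=m$.

With probability tending to one, this choice of $s$ is available for every $j$ and gives a free tolerance. Every optimal solution then selects an index maximizing $u_j-\beta_j$, and has $\hat\alpha=\beta_j+m$ and $R(\hat x)=u_j$. It is invalid exactly when $\max_j(u_j-\beta_j)>m$. By the central limit theorem, this event has limiting probability $\Pr(\max_j\mathbb B(u_j)>z)$. Let $k\to\infty$. ∎

The next result shows that adjustability is essential.

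**Proposition 3.** *In the scalar instance, fix the tolerance at $\alpha\in(0,1)$ and minimize $x$. For every $N$ and every deterministic radius, however large,*
$$\sup_P\Pr\big(R(\hat x)>\alpha\big)\ge\Pr\big(\mathrm{Bin}(N,\alpha)<\alpha N\big).$$
*The right side tends to $1/2$.*

*Proof of Proposition 3:* Let $k=\lceil\alpha N\rceil$ and $s=\epsilon/(\alpha-(k-1)/N)$. By (2), the $k$-th largest sample plus $s$ is feasible, so it bounds $\hat x$ from above. If $P$ is uniform on $[0,M]$, then $R(\hat x)\ge U_{(k)}-s/M$, where $U_{(k)}$ is the $k$-th smallest of $N$ uniform variables. Let $M\to\infty$, and note that $\Pr(U_{(k)}>\alpha)=\Pr(\mathrm{Bin}(N,\alpha)\le k-1)$. ∎

### 3.3. Left-Hand Side Uncertainty

**Theorem 3.** *(i) Assume A1, use ordinary balls, and suppose that $\|A_\theta(x)\|_*\ge a_\theta>0$ on $\mathcal X$. If*
$$\epsilon_\theta\ge\frac{p_\theta}{\lambda_\theta a_\theta N}\Big(C_0\sqrt l+\sqrt{\tfrac12\ln(1/\delta)}\Big)^2,$$
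*then, for every $P$ on $\Xi$, all free tolerances are valid with probability at least $1-\delta$.*

*(ii) For every even $l$ there are a distribution and a single-constraint instance, satisfying A1 with $a=1/2$ and $\bar\alpha=1$, with the following property. If $N\ge l$ and $\epsilon\le pl/(512\lambda N)$, the tolerance is invalid with probability at least $1/16$.*

*Proof of Theorem 3:* (i) On the event in Proposition 2(i), Theorem 1 makes the buffer of every free tolerance at least $D$.

(ii) Let $l=2k$. The decisions are a capacity $y\ge0$ with unit cost $\lambda$, and a vector $x\ge0$ with $x_{2j-1}+x_{2j}=1$ for $j=1,\dots,k$. The constraint is $y\ge\xi^\top x$. Take $\Xi=\mathbb R^l_+$ and the $\ell_1$ transport norm, so that $\nu=\|x\|_\infty\in[1/2,1]$. Let $P$ be uniform on $\{Me_1,\dots,Me_l\}$ with $M>2p/\lambda$.

The optimal value is at most $p$, so $\hat y<M/2$. Each pair contains a coordinate of $\hat x$ that is at least $1/2$. The true risk is therefore at least $1/2$.

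Let $d_j$ be the difference of the sample counts in pair $j$, and let $T=\sum_j|d_j|$. Put unit weight on a less frequently sampled coordinate of each pair, and take $y=r=\sqrt{p\epsilon/\lambda}$ in Corollary 1. Comparing objective values gives
$$\hat\alpha\le\frac12-\frac T{2N}+2\sqrt{\frac{\lambda\epsilon}p}\le\frac12-\frac T{2N}+\frac18\sqrt{\frac kN}.$$
We have $\mathbb Ed_j^2=N/k$ and $\mathbb Ed_j^4\le4(N/k)^2$. Hölder's inequality yields $\mathbb ET\ge\sqrt{Nk}/2$, while $\mathbb ET^2\le Nk$. By the Paley–Zygmund inequality, $T>\sqrt{Nk}/4$ with probability at least $1/16$. On that event $\hat\alpha<1/2$. ∎

## 4. Risk-Adjustable DRCC with Smooth Distributions

We now fix the instance and let $N\to\infty$. The following assumptions define a *regular* instance.

**A2** *Quadratic growth.* The set $\mathcal X$ is compact and convex, and $P$ has bounded support. There are $x^*\in\mathcal X$ and $\mu>0$ such that $J(x)-J(x^*)\ge\mu\|x-x^*\|^2$ on $\mathcal X$, and $R_\theta(x^*)<\bar\alpha$ for all $\theta$.

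**A3** *Smoothness.* The function $\Psi(a,b)=P(a\xi\le b)$ is three times continuously differentiable near each $w_\theta(x^*)$. The boundary density $\varphi=\partial\Psi/\partial b$ is positive at these points.

Here $\|\cdot\|$ is the Euclidean norm. The symbol $C$ denotes constants independent of $N$, and "w.h.p." means with probability tending to one. Note that $F_\theta(x,s)=\Psi(A_\theta(x),b_\theta(x)+s)$ and $D=O_P(N^{-1/2})$.

A *strip of width $t$* is a set $\{\xi:|S_\theta(x^*,\xi)|\le t\}$. By A3, it has probability at most $Ct$. Let $M(t)$ be the supremum of $|(P_N-P)(g1_{H\cap H'\cap E})|$ over halfspaces $H,H'$, the $\Theta$ strips $E$ of width $t$, and $g\in\{1,\xi_1,\dots,\xi_l\}$. Proposition 2(ii) gives
$$\mathbb EM(t)\le C\sqrt{t/N}.\tag{7}$$
For a deterministic scale $h>0$, the variable $Z=\sqrt{N/h}\sum_{j\ge0}2^{-3j/4}M(2^jh)$ therefore has bounded expectation. Simultaneously for all $t\ge h$ and all sets $H\cap H'$ contained in a strip of width $t$,
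$$|(P_N-P)(g1_{H\cap H'})|\le2Z\sqrt{h/N}\,(t/h)^{3/4}.\tag{8}$$
Containment is always understood within the support of $P$.

### 4.1. Regret of the Sample Average Approximation

The hypothesis on $v$ below says that cost can be traded for risk in both directions at the optimum.

**Theorem 4.** *Assume A2 and A3, and suppose that $x^*\pm v\in\mathcal X$ for some $v$ with $c^\top v\ne0$. There is $\kappa>0$ such that, for all large $N$, with probability at least $1/3$ every SAA solution has regret at least $\kappa N^{-2/3}$.*

*Proof of Theorem 4:* Let $J_N$ be the SAA objective, $h=N^{-1/3}$ and $y=x^*+\gamma hv$, with $\gamma>0$ to be chosen. Define
$$Y(\xi)=\sum_\theta p_\theta\big(1\{S_\theta(y,\xi)<0\}-1\{S_\theta(x^*,\xi)<0\}\big).$$
The derivative of $J$ along $v$ vanishes at $x^*$. Hence $J(y)-J(x^*)\le C\gamma^2h^2$ and $|PY|=\gamma h|c^\top v|+O(h^2)$.

The nonzero values of $|Y|$ lie in a fixed finite set. Thus $\operatorname{Var}Y\ge c_1\gamma h$ for large $N$, where $c_1>0$ does not depend on $\gamma$. Since $Y$ is bounded and $N\operatorname{Var}Y\to\infty$, the Berry–Esseen theorem gives
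$$(P_N-P)Y\le-\tfrac14\sqrt{c_1\gamma}\,h^2$$
with probability at least $0.39$ for large $N$. Fix $\gamma$ so small that $\kappa_1=\sqrt{c_1\gamma}/4-C\gamma^2$ is positive. On this event, $J_N(y)\le J_N(x^*)-\kappa_1h^2$. Moreover, $y$ satisfies the cap $\bar\alpha$ w.h.p.

Now suppose that $\|x-x^*\|\le\kappa_2h$. For each $\theta$, the violation sets at $x$ and $x^*$ differ by two sets of the form $H\cap H'$ inside a strip of width $C\kappa_2h$. Since $J(x)\ge J(x^*)$,
$$J_N(x)\ge J_N(x^*)-C\,M(C\kappa_2h).$$
By (7), the last term has expectation at most $C\sqrt{\kappa_2}\,h^2$. For small $\kappa_2$, it is below $\kappa_1h^2$ with probability at least $0.95$. With probability at least $1/3$, therefore, no such $x$ is optimal. Assumption A2 completes the proof. ∎

### 4.2. Regret as a Function of the Radius and the Norm

Radii in fixed ratios can be absorbed into the norms, so we use a common radius.

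**A4** *Smooth norms.* The radius $\epsilon=\epsilon_N>0$ is deterministic and tends to zero. The norms may depend on the data. W.h.p., on a fixed neighborhood of $x^*$, the functions $\nu_\theta$ and $1/\nu_\theta$ and the first two derivatives of $\nu_\theta$ exist and are bounded by a fixed constant.

The condition on the norms holds for ordinary balls with RHS uncertainty, and for Euclidean balls. Define the *drift*
$$\eta=\sum_\theta p_\theta\,\nabla_x\sqrt{2\,\nu_\theta(x)\,\varphi(w_\theta(x))}\ \Big|_{x=x^*}.\tag{9}$$
Model (1) minimizes $\hat J(x)=c^\top x+\sum_\theta p_\theta\rho_\theta(x)$ subject to $\rho_\theta(x)\le\bar\alpha$. Put $e=\hat J-J$ and $h=\max\{\sqrt\epsilon,N^{-1/3}\}$.

**Lemma 1.** *Assume A2–A4. There is a convex neighborhood $V$ of $x^*$ in $\mathcal X$ such that, w.h.p., all points of $V$ satisfy the caps and all optimal solutions lie in $V$. The following bounds hold uniformly in $x\in V$, with $\tau=\|x-x^*\|$. If $\epsilon\le N^{-2/3}$, then*
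$$|e(x)-e(x^*)|\le O_P(1)\,(h\tau+h^2).\tag{10}$$
*If $\epsilon\ge N^{-2/3}$, then*
$$|e(x)-e(x^*)-h\,\eta^\top(x-x^*)|\le O_P(1)\,\tau\Big(h\tau+h^2+\frac{(1+\tau/h)^{3/4}}{\sqrt{Nh}}\Big).\tag{11}$$

*Proof of Lemma 1:* We treat one constraint at a time and write $f(x)=\varphi(w(x))$.

*Step 1: the value of $r(x)$.* Choose $V$ and $s_1>0$ so that, on $V\times[0,s_1]$, the function $F$ is smooth, is bounded away from $\bar\alpha$ from below, and has $\partial_sF\ge f_0>0$. At $\alpha=F_N(x,s_1)$, the left side of (2) is at least $f_0s_1^2/2-2s_1D$. This exceeds $\epsilon\nu(x)$ w.h.p. Hence $\rho(x)\le F_N(x,s_1)<\bar\alpha$ and $r(x)\le s_1$ on $V$.

Write $r=r(x)$. By (3), $|\rho(x)-F(x,r)|\le D$. The equality $\rho(x)=G(x,r)$ then gives
$$\epsilon\nu(x)=\int_0^r\big(F(x,r)-F(x,s)\big)ds+O(rD)=\tfrac12f(x)r^2+O(r^3+rD).$$
Let $r_0(x)=\sqrt{2\epsilon\nu(x)/f(x)}$. Dividing by $r+r_0(x)$ shows that $|r-r_0(x)|\le C(r^2+D)$. We may take $s_1\le1/(2C)$. Then $r\le2r_0(x)+2CD$, and so
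$$|r(x)-r_0(x)|\le C(\epsilon+D).\tag{12}$$
In particular, $r(x)\le Ch$ on $V$ w.h.p., and $\hat J(x^*)\to J(x^*)$ in probability.

Each ball contains its center, so $\hat J\ge J-CD$ on all of $\mathcal X$. By A2, all optimal solutions lie in $V$ w.h.p.

*Step 2: comparison at a common $r$.* Corollary 1 gives
$$G(x,r(x))-G(x^*,r(x))\le\rho(x)-\rho(x^*)\le G(x,r(x^*))-G(x^*,r(x^*)).$$
It suffices to estimate $G(x,r)-G(x^*,r)$ for $r\in\{r(x),r(x^*)\}$. For $y\in V$, write $G(y,r)=R(y)+B(y,r)+W(y,r)$, where
$$B(y,r)=\frac{\epsilon\nu(y)}r+\frac1r\int_0^r\big(F(y,s)-F(y,0)\big)ds,\qquad W(y,r)=\frac1r\int_0^r(F_N-F)(y,s)\,ds.$$
By A3,
$$\nabla_yB(y,r)=\frac\epsilon r\nabla\nu(y)+\frac r2\nabla f(y)+O(r^2).\tag{13}$$

*Step 3: the case $\epsilon\le N^{-2/3}$.* For $y\in V$,
$$\epsilon\nu(y)/r(y)\le\rho(y)-F_N(y,0)\le Cr(y)+2D.$$
Thus $\epsilon/r\le Ch$ w.h.p., and (13) bounds the increment of $B$ by $Ch\tau$.

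For $s\in[0,r]$, the sets $\{S(x,\xi)\le s\}$ and $\{S(x^*,\xi)\le s\}$ differ by two sets $H\cap H'$ in a strip of width $C(h+\tau)$. By (8) and $\sqrt{h/N}=h^2$, the increment of $W$ is at most $CZh^2(1+\tau/h)$ in absolute value. This proves (10).

*Step 4: the case $\epsilon\ge N^{-2/3}$.* Here $h=\sqrt\epsilon$ and $D=o_P(h)$. By (12), $r$ is of exact order $h$ w.h.p., and $r=r_0(x^*)+O(h\tau+h^2+D)$. For $y$ between $x^*$ and $x$, (13) becomes
$$\nabla_yB(y,r)=h\,\nabla\sqrt{2\nu f}\,(x^*)+O(h\tau+h^2+D).$$

Next, $W(y,r)=(P_N-P)\min\{1,(1-S(y,\xi)/r)^+\}$. Integrating its derivative along $y_t=x^*+t(x-x^*)$ gives
$$W(x,r)-W(x^*,r)=-\frac1r\int_0^1(P_N-P)\Big[\big(S(x,\xi)-S(x^*,\xi)\big)1\{0<S(y_t,\xi)<r\}\Big]dt.$$
The first factor in the bracket is affine in $\xi$ with coefficients $O(\tau)$. The second is the indicator of a set $H\cap H'$ in a strip of width $C(h+\tau)$. By (8), the increment is at most $CZ\tau(1+\tau/h)^{3/4}/\sqrt{Nh}$ in absolute value.

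Summing over $\theta$ and using $D=O_P((Nh)^{-1/2})$ proves (11). ∎

**Theorem 5.** *Assume A2–A4, and let $\Delta$ be the regret of any optimal solution of (1).*

*(i) If $\epsilon\le N^{-2/3}$, then $\Delta=O_P(N^{-2/3})$.*

*(ii) If $\epsilon\ge N^{-2/3}$, then*
$$\Delta\le O_P(1)\Big(\epsilon\|\eta\|^2+\epsilon^2+\frac1{N\sqrt\epsilon}\Big).\tag{14}$$

*(iii) Suppose that the norms are fixed, $N^{2/3}\epsilon\to\infty$, and $\eta^\top v\ne0$ for some $v$ with $x^*\pm v\in\mathcal X$. Then $\Delta\ge\kappa\epsilon$ w.h.p. for some $\kappa>0$.*

*Proof of Theorem 5:* Let $\tau=\|\hat x-x^*\|$. W.h.p., $x^*$ is feasible, so $\hat J(\hat x)\le\hat J(x^*)$ and
$$\mu\tau^2\le\Delta\le e(x^*)-e(\hat x).\tag{15}$$

(i) By (10) and (15), $\tau=O_P(h)$, and then $\Delta=O_P(h^2)$.

(ii) Insert (11) into (15). The term $O_P(h)\tau^2$ can be absorbed on the left. Since $\eta$ is bounded and $(Nh)^{-1/2}\le h$, we obtain $\tau/h\le O_P(1)(1+\tau/h)^{3/4}$. Hence $\tau=O_P(h)$. Using (11) again,
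$$\Delta\le O_P(1)\,\tau\,\big(h\|\eta\|+h^2+(Nh)^{-1/2}\big).\tag{16}$$
Substituting $\tau\le\sqrt{\Delta/\mu}$ gives (14).

(iii) Choose the sign of $v$ so that $\eta^\top v<0$, and let $y=x^*+\gamma hv$. Since $Nh^3\to\infty$, (11) gives
$$\hat J(y)-\hat J(x^*)\le\big(C\gamma^2+\gamma\,\eta^\top v+o_P(1)\big)h^2.$$
For small $\gamma>0$, this is at most $-\kappa_1h^2$ w.h.p., with $\kappa_1>0$. On the other hand, $\tau=O_P(h)$ and (11) imply
$$\hat J(\hat x)-\hat J(x^*)\ge-(\|\eta\|+o_P(1))h\tau.$$
As $\hat J(\hat x)\le\hat J(y)$, we get $\tau\ge\kappa_1h/(2\|\eta\|)$ w.h.p. Apply A2. ∎

By (i), the certificate from (6) costs nothing in the rate of regret. By (iii), a radius of order $N^{-1/2}$ is worse than SAA whenever the drift has a component along the optimal face.

**Remark 2.** Suppose that $J(x)-J(x^*)\ge\mu\|x-x^*\|$, as may happen at a vertex of $\mathcal X$. In case (ii), inequality (16) then forces $\hat x=x^*$ w.h.p., whatever the drift. SAA lacks this property. Take $\mathcal X=[0,1]$, $c=p=\bar\alpha=1$, the constraint $x\ge\xi$, and $\xi$ uniform on $[-1,1]$. With probability tending to $1-e^{-1/2}$, a sample falls in $(0,1/N)$, and then $x^*=0$ does not solve SAA.

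### 4.3. A Wasserstein Ball with Minimax Regret

By (9), the drift vanishes if the dual norm is proportional to $1/\varphi$ to first order. This is possible because both functions are positively homogeneous of degree one in $w$. We estimate the required gradient from the same samples.

Set $h=N^{-1/5}$ and let $\tilde x$ solve SAA. For each $\theta$, put $\tilde w=w_\theta(\tilde x)$ and compute
$$\hat\varphi(w)=\frac{P_N(0<w\cdot\bar\xi\le h)}h,\qquad \hat v_j=\frac{\hat\varphi(\tilde w)-\hat\varphi(\tilde w+he_j)}{h\,\hat\varphi(\tilde w)},\quad j=1,\dots,l+1.$$
Let $z=2\|\tilde w\|_\infty\hat v$. Replace $z$ by zero if it is undefined or if $\|z\|_\infty>N^{1/10}$. The *aligned ball* is the lifted ball with
$$\epsilon=N^{-2/5},\qquad\|w\|_*=\max\{\|w\|_\infty,\ |w\cdot z|\}.\tag{17}$$
The resulting problem is an instance of (1) with LHS uncertainty and polyhedral norms.

**Theorem 6.** *Let $\mathcal X$ be compact, and solve (1) with the aligned balls.*

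*(i) Under A1, there are $\kappa>0$ and $N_0$, independent of $P$, such that for all $N\ge N_0$ and every $P$ on $\Xi$, all free tolerances are valid with probability at least $1-\exp(-\kappa N^{3/5})$.*

*(ii) Under A2 and A3, the regret is $O_P(N^{-4/5})$.*

*Proof of Theorem 6:* (i) For every sample,
$$\nu_\theta(x)\ge\min_{y\in\mathcal X}\|A_\theta(y)\|_\infty>0,\qquad L_\theta\le N^{1/10}.$$
By Theorem 1, each free tolerance has a buffer of at least $\kappa_1N^{-1/5}-N^{-3/10}/2$, where $\kappa_1>0$ does not depend on $P$. For small $\kappa$ and large $N$, Proposition 2(i) bounds $D$ by this quantity with the stated probability.

(ii) W.h.p., $x^*$ is feasible for SAA, and then $\mu\|\tilde x-x^*\|^2\le CD$. Hence $\tilde w-w^*=O_P(N^{-1/4})=o_P(h)$, where $w^*=w_\theta(x^*)$.

If $\|w-w^*\|\le2h$, the set $\{0<w\cdot\bar\xi\le h\}$ lies in a strip of width $Ch$. By (7), uniformly over such $w$,
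$$\hat\varphi(w)=\frac{\Psi(w+he_{l+1})-\Psi(w)}h+O_P\big((Nh)^{-1/2}\big),$$
and $(Nh)^{-1/2}=h^2$. Since $\Psi$ has bounded third derivatives near $w^*$, taking differences gives
$$\hat v=v^*+O_P(h),\qquad v^*:=-\nabla\log\varphi(w^*).$$

The function $\Psi$ is positively homogeneous of degree zero, so $\varphi$ has degree $-1$. Euler's identity gives $w^*\cdot v^*=1$. Thus $z$ is not reset w.h.p., and $w^*\cdot z\to2\|w^*\|_\infty$ in probability.

It follows that, w.h.p., the second term attains the maximum in (17) on a fixed neighborhood of $w^*$. There $\nu_\theta(x)=w_\theta(x)\cdot z$ is affine, so A4 holds. Moreover,
$$\nabla_w\log\big(\|w\|_*\,\varphi(w)\big)\Big|_{w=w^*}=\frac{\hat v}{w^*\cdot\hat v}-v^*=O_P(h).$$
The chain rule in (9) gives $\eta=O_P(h)$. All three terms in (14) are therefore $O_P(h^4)=O_P(N^{-4/5})$. ∎

The constants in these proofs depend on $P$ only through the quantities in A2 and A3. These are the support bound, $\mu$, the gaps $\bar\alpha-R_\theta(x^*)$, the sizes of the neighborhoods, and the bounds on $1/\varphi$ and on the derivatives of $\Psi$. Theorem 6(ii) is therefore uniform over distributions that share them. A standard two-point argument (Tsybakov 2009, Chapter 2) shows that no method has a better uniform rate.

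**Proposition 4.** *Take $\mathcal X=[0,1]$, $c=p=\bar\alpha=1$ and the constraint $x\ge\xi$. For all large $N$, there are two distributions satisfying A2 and A3, with constants independent of $N$, such that every decision rule has regret at least $N^{-4/5}/4$ with probability at least $\kappa$ under one of them. Here $\kappa>0$ is an absolute constant.*

*Proof of Proposition 4:* Let $\psi$ be smooth and supported in $[-1,1]$, with integral zero and $\psi=1$ near zero. Put $h=N^{-1/5}$ and consider the densities
$$f_\pm(t)=2(1-t)\pm h^2\psi\big((t-\tfrac12)/h\big),\qquad t\in[0,1].$$
Their first two derivatives are bounded uniformly in $N$, and $J_\pm''\ge1$ for large $N$. The minimizers tend to $1/2$. Hence A2 and A3 hold with common constants.

With $u=x-1/2$,
$$J_\pm(x)-J_\pm(\tfrac12)=u^2\mp h^3\int_0^{u/h}\psi(s)\,ds.$$
At $u=\pm h^2/2$ this equals $-h^4/4$. The two regrets of any $x$ therefore sum to at least $2u^2+h^4/2$, so one of them is at least $h^4/4$.

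The Kullback–Leibler divergence between the two densities is at most $\int(f_+-f_-)^2/f_-\le Ch^5$. By the Bretagnolle–Huber inequality, the two probabilities of incurring regret at least $h^4/4$ sum to at least $\tfrac12e^{-CNh^5}=\tfrac12e^{-C}$. ∎

## 5. Conclusions

Pricing the risk tolerances changes the statistical behavior of Wasserstein chance constraints. The ratio of the risk price to the cost of protection supplies the length scale that a radius otherwise has to borrow from the unknown distribution. This gives explicit distribution-free radii of order $1/N$, which do not exist for fixed tolerances. On regular instances with a cost–risk trade-off, aligning the transport norm with the boundary density improves the regret from the order $N^{-2/3}$ of SAA to the minimax order $N^{-4/5}$.

The results have limits. The certificates concern tolerances below their cap, and A1 excludes purely binary decisions. The regret bounds are asymptotic in fixed dimension, and we have not tested the aligned ball numerically. We also leave open the case of a shared Bonferroni budget, where the price of risk is itself determined by the data.
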